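# From a Single Flip to Transient Chaos: Spreading Law and Lifetime of Perturbations in Binary Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica theory predicts that a large random network of binary neurons amplifies any perturbation within about one update per neuron. It also predicts that this chaos ends when the mean number $n$ of flips triggered by one flip falls below one. Does the microscopic dynamics obey these predictions? We prove a sharpened form of the first and replace the second.

Consider $N$ neurons with independent Gaussian couplings and any nonconstant nondecreasing activation function, observed for a bounded time after a start that is independent of the couplings. The distance between two copies follows the full nonlinear replica equation for every perturbation from one neuron up to half the network. After a single flip its fluctuations are Gaussian, of anomalous size $\sqrt{N\log N}$.

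For centered Gaussian couplings, independent or symmetric, and smooth activations of positive slope, we also determine how long perturbations survive. At fixed $n$, the mean lifetime of a flip converges to an entire function of $n$, so there is no transition at $n=1$. On time scales polynomial in $N$ there is instead a sharp transition at a coupling of order $\sqrt{\log N/N}$. At any fixed coupling, perturbations survive for exponentially long times.

## I. Introduction

A recurrent network can separate two stimuli only if its dynamics keeps the corresponding states apart. The usual test is to drive two copies of the network with the same noise and to track their distance [1,2]. With all-or-nothing signals this distance behaves singularly. Van Vreeswijk and Sompolinsky [3] found that it grows at a rate proportional to its square root.

Keup, Kühn, Dahmen and Helias [4] derived a replica equation for general activation functions by a saddle-point approximation. From its small-distance expansion they obtained a growth curve, a residual correlation and an optimal readout time. By comparing its fixed point with the size of one flip, they predicted a transition to chaos in finite networks. Bauer, Keup, Kadmon and Helias [5] recently used the same theory to derive a kernel that jumps at coinciding inputs.

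These predictions are not covered by a mean-field limit of the usual kind [6–9]. On the macroscopic scale one flip has size zero, and the replica equation has infinitely many solutions starting from zero. An approximation with error $o(N)$ cannot choose among them. The predicted transition, moreover, takes place at distances of order one, where the discreteness of flips matters.

Here we analyze the finite network directly. For independent Gaussian couplings and bounded times, we show that one flip selects the solution that leaves zero without delay, and we bound the error for all perturbation sizes up to $N/2$ (Sec. II B). The leading fluctuation is a single Gaussian variable (Sec. II C). The full equation corrects the residual distance and the readout time of Ref. [4] (Sec. II D). For centered couplings and smooth activations, we then compute the lifetime of a perturbation at weak coupling and locate the transition (Sec. II E), and we prove exponential persistence at fixed coupling (Sec. II F). The last two results also hold for the Sherrington–Kirkpatrick (SK) model. Proofs are in the appendices.

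## II. Results

### A. Two replicas driven by the same noise

The state is $x\in\{-1,1\}^N$. The couplings $J_{ij}$ are independent with law $\mathcal N(\bar g/N,g^2/N)$, and $J_i$ denotes the $i$-th row. The activation $T:\mathbb R\to[-1,1]$ is nondecreasing and nonconstant, and may have jumps. Put $F=(1+T)/2$.

Each neuron is updated at the times of its own Poisson clock of rate one. It then draws a uniform number in $[0,1]$, and takes the value $+1$ if this number is at most $F(J_i\cdot x)$ and $-1$ otherwise. A second replica $y$ uses the same couplings, clocks and uniform numbers.

Let $D=\{i:x_i\ne y_i\}$, let $H=|D|$, and let $\zeta$ be the first time at which $H=0$. An update of neuron $i$ leaves the replicas in disagreement at $i$ with probability $\beta_i=|F(J_i\cdot x)-F(J_i\cdot y)|$. So $H$ jumps up and down by one at the rates

$$b=\sum_{i\notin D}\beta_i,\qquad d=\sum_{i\in D}(1-\beta_i).\tag{1}$$

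With $B=\sum_i\beta_i$, we have $b-d=B-H$, $\;b\ge B-H$ and $0\le d\le H$.

### B. A single flip follows the full replica equation

We start the network at time $-t_0\le0$ in an arbitrary deterministic state. At time $0$ we obtain $y$ from $x$ by flipping a prescribed set of $k$ neurons, where $1\le k\le N/2$. Let $\hat m_1,\hat m_2$ be the mean activities of $x$ and $y$.

In terms of the relative distance $\delta$, the equations of Ref. [4] read

$$\dot m_p=-m_p+\langle T(h_p)\rangle\quad(p=1,2),\qquad \dot\delta=-\delta+\Psi,\qquad \Psi=\langle|F(h_1)-F(h_2)|\rangle .\tag{2}$$

Here $(h_1,h_2)$ is Gaussian with means $\bar gm_p$, variances $g^2$ and correlation coefficient $1-2\delta$. We write $\delta_N(t)$ for the solution started from $(\hat m_1(0),\hat m_2(0),k/N)$.

For $m_1=m_2=m_0$ and small $\delta$ one has $\Psi\sim a\sqrt\delta$. We set

$$a=\sqrt{2/\pi}\,g\,\langle T'\rangle,\qquad n=a\sqrt N,\tag{3}$$

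where $T'$ is understood as a measure if $T$ is not smooth. The number $n$ is the proliferation rate of flips from Ref. [4].

The singularity at $\delta=0$ disappears in the coordinate $r=\sqrt\delta$, in which

$$\dot r=V(m_1,m_2,r):=\tfrac12\big(\Psi/r-r\big).\tag{4}$$

Among the solutions of (2) with $m_1(0)=m_2(0)=m_0$ and $\delta(0)=0$, exactly one is positive for all $t>0$ (Appendix B). We denote it by $\delta_+=r_+^2$, and its mean activity by $m(t)$.

**Theorem 1.** *Fix $g>0$, $\bar g$, $T$, $t_0$ and a horizon $t_1>0$. Put $\ell=\log(eN/k)$. There is a constant $C$, independent of $N$, of $k\le N/2$, of the starting state and of the flipped set, such that*

$$\mathbb E\sup_{0\le t\le t_1}\Big|\sqrt{H(t)}-\sqrt{N\delta_N(t)}\Big|\le C\sqrt\ell,\qquad \mathbb P(\zeta\le t_1)\le\frac C{\sqrt N}.\tag{5}$$

*If $k/N\to0$ and $\hat m_1(0)\to m_0$ in probability, then $H/N\to\delta_+$ in probability, uniformly on $[0,t_1]$.*

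Probabilities here include the average over $J$. The theorem covers $k=1$ and the deterministic activation $T=\operatorname{sign}$.

The proof avoids comparing a network with a slightly modified one, since chaos amplifies such modifications. It asks instead how much the activity reveals about each row of $J$. The posterior densities of the rows turn out to be orthogonal martingales, so their average stays within $O(N^{-1/2})$ of the prior (Appendix A). This controls $B$ even when $H=1$.

### C. Fluctuations come from the first flips

Define the linear response of (4) along $r_+$ by

$$\chi(t)=\exp\int_0^t\partial_rV\big(m(t'),m(t'),r_+(t')\big)\,dt'.$$

**Theorem 2.** *In the setting of Theorem 1, let $k/N\to0$ and $\hat m_1(0)\to m_0$ in probability. Then, jointly for any finite set of times in $(0,t_1]$,*

$$\frac{H(t)-N\delta_N(t)}{\sqrt{N\ell}}\ \Longrightarrow\ r_+(t)\,\chi(t)\,Z,\tag{6}$$

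*where $Z$ is a single standard Gaussian variable. If $\bar g=0$ or $m(t)$ is constant, the limit equals $\dot\delta_+(t)Z/a$.*

The order $\sqrt\ell$ in (5) is therefore optimal for $k=o(N)$. In the autonomous case, the leading fluctuation is a shift of the whole curve in time by $Z\sqrt\ell/n$. Each doubling of the number of wrong neurons contributes the same variance to this shift, which explains the logarithm.

### D. Residual distance and optimal readout time

Let $\bar g=0$, so that $\Psi$ depends only on $\delta$. In the classification task of Ref. [4], two noisy versions of one pattern are compared with two different patterns. Suppose the first pair differs in $o(N)$ neurons, but in at least one, and the second starts at relative distance $\delta_+(\sigma)$. By Theorem 1, the gap between their relative distances converges to $\delta_+(t+\sigma)-\delta_+(t)$.

**Corollary.** *For $\bar g=0$, the curve $\delta_+$ increases to the unique root $\delta_*\in(0,\frac12]$ of $\Psi(\delta)=\delta$. There is a unique $\delta_\circ\in(0,\delta_*)$ with $\Psi'(\delta_\circ)=1$. The gap is maximal at a time in $[t_{\rm opt}-\sigma,t_{\rm opt}]$, where*

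$$t_{\rm opt}=\int_0^{\delta_\circ}\frac{d\delta}{\Psi(\delta)-\delta}.$$

For $T=\operatorname{sign}$ one has $\Psi=\pi^{-1}\arccos(1-2\delta)$. Hence $\delta_*=\frac12$, and the replicas decorrelate completely when $N\to\infty$ and then $t\to\infty$. Numerical quadrature gives $t_{\rm opt}\approx1.50$.

Ref. [4] gives $2\delta_*=8/\pi^2$ and $t_{\rm opt}=2\ln2\approx1.39$. Those values result from using $\Psi\approx a\sqrt\delta$ at all distances.

### E. The transition to chaos is not at $n=1$

From now on $\bar g=0$ and $J=gW/\sqrt N$. The matrix $W$ either has independent standard Gaussian entries, or is symmetric with zero diagonal and independent standard Gaussian entries above it.

We write $\mathbb P_J$ and $\mathbb E_J$ for averages at fixed $J$. The starting states may now depend on $J$. Let $\zeta_{\rm all}$ be the time at which the trajectories from all $2^N$ states, driven by the same noise, have merged.

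At weak coupling, $H$ has birth rate close to $n\sqrt H$ and death rate close to $H$. The birth rate is sublinear, so this process dies out for every $n$. Its mean lifetime from $H=1$ is

$$\Theta(n)=\sum_{p\ge0}\frac{n^p}{(p+1)\sqrt{p!}},\qquad \Theta(n)\sim(8\pi)^{1/4}n^{-3/2}e^{n^2/2}\quad(n\to\infty).\tag{7}$$

**Theorem 3.** *Let $T'$ be Lipschitz with $T'(0)>0$. There are constants $C,g_0,N_0$, depending only on $T$, with the following property. For $N\ge N_0$ and $0<g\le g_0$, put*

$$\varepsilon=C\big(g\sqrt{\log(1/g)}+N^{-1/2}\log N\big).$$

*In either ensemble, with probability at least $1-C/N$ over $J$:*

*(a) Every pair of states at distance one satisfies*
$$(1-\varepsilon)\,\Theta\big((1-\varepsilon)n\big)\le\mathbb E_J\zeta\le(1+\varepsilon)\,\Theta\big((1+\varepsilon)n\big).$$

*(b) Every pair of distinct states satisfies, for all $t\ge0$,*
$$\mathbb P_J(\zeta\le t)\le C/n+C\,t\,n^3e^{-(1-\varepsilon)n^2/2}.$$

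*(c) The time for all states to merge satisfies*
$$\mathbb E_J\zeta_{\rm all}\le C(1+n)^6e^{(1+\varepsilon)n^2/2}\log^2N.$$

At fixed $n$, the mean lifetime of a flip thus converges to $\Theta(n)$, which is analytic through $n=1$. However large the fixed value of $n$, all states merge in mean time $O(\log^2N)$.

If $n\to\infty$ and $g\to0$, then $\log\mathbb E_J\zeta\sim n^2/2$ for a single flip. If also $n=o((N/\log N)^{1/6})$, then $\varepsilon n^2\to0$ and $\mathbb E_J\zeta\sim\Theta(n)$, prefactor included.

A sharp transition appears when the observation time grows with $N$. Fix $\kappa>0$, and put

$$g_c=\frac1{T'(0)}\sqrt{\frac{\pi\kappa\log N}{N}}.\tag{8}$$

For $g=\lambda g_c$ with fixed $\lambda>0$, we have $n^2/2\sim\lambda^2\kappa\log N$. If $\lambda<1$, part (c) shows that all states have merged by time $N^\kappa$, with probability tending to one. If $\lambda>1$, part (b) shows that any given distinct pair is still distinct at that time, with probability tending to one.

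### F. At fixed coupling, perturbations persist exponentially long

**Theorem 4.** *Fix $g>0$, let $\bar g=0$, and let $T$ be continuously differentiable with $T'>0$ everywhere. There are $c,C>0$ such that, in either ensemble and with probability at least $1-C/N$ over $J$, every pair of distinct states satisfies*

$$\mathbb P_J(\zeta\le e^{cN})\le C/\sqrt N.$$

## III. Discussion

### A. Relation to earlier work

*Replica theories.* Equation (2), its square-root expansion and the parameter $n$ come from Refs. [3,4]. Theorem 1 derives the equation from the microscopic dynamics and selects its solution. It also establishes the jump of the overlap kernel described in Ref. [5], whose height is $2\delta_+(t)$. Keup et al. noticed that their simulated transition lies above the predicted one, and attributed this to cascades that die out. Theorem 3 shows that every cascade dies out at fixed $n$, and gives its mean duration.

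*Rigorous mean-field limits.* Large-deviation methods give limits for Langevin [6], Glauber [7] and discrete-time [8] dynamics. Arnese and Hu [9] obtain quantitative rates for asymmetric Langevin dynamics, using conditional laws of the couplings given the activity. These results concern macroscopic or single-site statistics. To our knowledge, the evolution from a single flip, the limit (6) and the lifetime (7) have not been established before.

*Origin of the methods.* Conditioning the disorder on the activity is the viewpoint of Refs. [6,9]. The conditional independence of the rows is the rectangle property of communication protocols [10]. Lemma 1 is similar in spirit to Blanc's bounds for adaptive queries with few outcomes [11]. Selection by noise among the solutions of a non-Lipschitz equation goes back to Bafico and Baldi [12]. Random time shifts are familiar from population processes that start near a boundary [13].

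*Perfect sampling.* Péron and Budzynski [14] observed damage spreading numerically in the SK model at every temperature they tested, and suggested that it occurs at every positive inverse temperature. Theorem 4, with $T=\tanh$ and $g$ the inverse temperature, proves this.

### B. Limitations

Theorems 1 and 2 concern bounded time windows. They allow any fixed relaxation time $t_0$, but not a start drawn from the exact stationary law. Theorems 3 and 4 allow arbitrary starts and long times, but need centered couplings and smooth activations. The corollary concerns distances between representations and makes no claim about the accuracy of a trained readout.

## Appendices

Constants $c,C>0$ may change from line to line. They depend only on the quantities fixed in the statement being proved.

### A. Self-averaging of functions chosen by the dynamics

Let $\gamma$ be the law of one row of $J$, and use the protocol of Sec. II B. Let $\mathcal F_t$ be generated by the update times and the states of both replicas up to time $t\ge0$.

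**Lemma 1.** *If $f:\mathbb R^N\to\mathbb R$ is bounded and determined by $\mathcal F_t$, then there is a random variable $\xi\ge0$ with*

$$\Big|\frac1N\sum_if(J_i)-\gamma(f)\Big|\le\xi\sqrt{\frac{\gamma(f^2)}N},\qquad\mathbb E\xi^2\le2e^{3(t_0+t)}.$$

*Proof.* Condition on the update times, which are independent of $J$. Before time $0$, regard the replicas as equal. The $j$-th update concerns a neuron $i_j$ and has an outcome $o_j\in\{-1,1\}^2$.

The earlier outcomes determine both current states. Given these outcomes and $J$, the probability of $o_j=o$ is therefore a function $p_j(o\mid J_{i_j})$ of one row only.

By Bayes' rule and induction, the rows are independent given $o_1,\dots,o_j$, with densities $L_i^j$ relative to $\gamma$. Here $L_i^0=1$, and step $j$ changes only one density:

$$L_{i_j}^j=L_{i_j}^{j-1}\,\frac{p_j(o_j\mid\cdot)}{\bar p_j(o_j)},\qquad\bar p_j(o)=\gamma\big(L_{i_j}^{j-1}\,p_j(o\mid\cdot)\big).$$

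The number $\bar p_j(o)$ is the conditional probability of $o$ given the earlier outcomes. Averaging over the at most four values of $o_j$ gives

$$\mathbb E[L_{i_j}^j\mid o_{<j}]=L_{i_j}^{j-1}\quad\gamma\text{-a.e.},\qquad\mathbb E\big[\|L_{i_j}^j\|_\infty\mid o_{<j}\big]\le4\|L_{i_j}^{j-1}\|_\infty .$$

Since only one density changes at a time, $\gamma(L_i^jL_{i'}^j)$ is a martingale in $j$ for $i\ne i'$, with mean one.

Let $L_i$ be the densities at time $t$, and let $\bar L$ be their average. Neuron $i$ has a Poisson number of updates with mean $t_0+t$, so $\mathbb E\|L_i\|_\infty\le e^{3(t_0+t)}$. The cross terms cancel, and therefore

$$\mathbb E\,\gamma\big((\bar L-1)^2\big)=N^{-2}\sum_i\mathbb E\big[\gamma(L_i^2)-1\big]\le e^{3(t_0+t)}/N .$$

Given $\mathcal F_t$, the variable $N^{-1}\sum_if(J_i)-\gamma(f)$ has mean $\gamma(f(\bar L-1))$. The square of this mean is at most $\gamma(f^2)\,\gamma((\bar L-1)^2)$. By conditional independence, the variance is at most $N^{-2}\gamma(f^2)\sum_i\|L_i\|_\infty$.

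Add the two bounds, divide by $\gamma(f^2)/N$ and take expectations. If $\gamma(f^2)=0$, both sides of the asserted inequality vanish almost surely and we set $\xi=0$. ∎

### B. Regularity in the square-root coordinate

Put $s=(m_1+m_2)/2$ and $u=(m_1-m_2)/2$. Then $h_{1,2}=S\pm U$, with independent

$$S\sim\mathcal N\big(\bar gs,\,g^2(1-r^2)\big),\qquad U\sim\mathcal N\big(\bar gu,\,g^2r^2\big).$$

The Gaussian convolution $\bar F(z)=\mathbb EF(S+z)$ is smooth in $(z,s,r)$ for $|r|<1$. Its derivatives are bounded uniformly in $z$ on compact sets of $(s,r)$, and $\bar F'>0$. Since $F$ is monotone,

$$\Psi=\mathbb E\big[\bar F(|U|)-\bar F(-|U|)\big]=r\,G(s,u/r,r),$$

where

$$G(s,\mu,r)=\mathbb E\Big[|X|\int_{-1}^1\bar F'(\lambda rX)\,d\lambda\Big],\qquad X\sim\mathcal N(\bar g\mu,g^2).$$

The function $G$ is smooth, positive and even in $\mu$, and $G(m_0,0,0)=a$.

Consider the set

$$\mathcal K=\{|s|\le1,\ |u|\le r^2,\ 0\le r\le r_1\},\qquad r_1^2=1-e^{-t_1}/4 .$$

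On $\mathcal K$ we have $|u/r|\le r$, so evenness gives $|\partial_\mu G|\le Cr$. Hence $\psi=\Psi/r$ has bounded partial derivatives in $s,u,r$, and $c\le\psi\le C$.

Two points of $\mathcal K$ can be joined within $\mathcal K$ by first raising the smaller value of $r$ and then moving $(s,u)$ linearly. So $V$ is Lipschitz on $\mathcal K$. We extend it from $\mathcal K$ to a Lipschitz function on $\mathbb R^3$.

The solution of (2) with $\delta(0)=k/N$ stays in $\mathcal K$ up to time $t_1$, for two reasons:

- The bounds $0\le\Psi\le1$ give $\delta\ge\delta(0)e^{-t}$ and $1-\delta\ge e^{-t}/2$.
- The bound $|\dot u+u|\le\Psi$ gives $\frac d{dt}(\delta\pm u)\ge-(\delta\pm u)$, which preserves $|u|\le\delta$.

Write $r_N=\sqrt{\delta_N}$. From $\dot r_N\ge(c-r_N)/2$ we get

$$r_N(t)\ge ct\qquad(0\le t\le t_1).\tag{9}$$

For $m_1=m_2$, equation (4) is a smooth equation with positive velocity at $r=0$. It has a unique solution $r_+$ starting from zero. The square root of any solution of (2) that starts at zero and is positive for $t>0$ solves (4). This proves the uniqueness of $\delta_+$.

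Finally, if $k/N\to0$ and $\hat m_1(0)\to m_0$, Lipschitz dependence on initial data gives $r_N\to r_+$ uniformly on $[0,t_1]$.

### C. Proof of Theorem 1

Let $\hat r=\sqrt{H/N}$. The empirical triple $\hat z=(\hat m_1,\hat m_2,\hat r)$ always satisfies $|u|\le r^2$. Integrals without limits run over $[0,t_1\wedge\zeta)$.

**Rates.** Apply Lemma 1 to $f(w)=|F(w\cdot x(t))-F(w\cdot y(t))|$. Its Gaussian mean is exactly $\Psi$ evaluated at $\hat z$, and $\gamma(f^2)\le\gamma(f)\le C\hat r$. Thus, for $H\ge1$,

$$\big|B-\sqrt{NH}\,\psi(\hat z)\big|\le C(NH)^{1/4}\xi_t,\qquad\sup_{t\le t_1}\mathbb E\xi_t^2\le C.\tag{10}$$

For $H\le N/2$ we have $\psi(\hat z)\ge c$. Young's inequality and $B\le b+H$ then give

$$\sqrt{NH}\le C(b+H+\xi_t^2).\tag{11}$$

This inequality is trivial for $H>N/2$.

**Occupation times.** For weights $\omega_j\ge0$ with $\omega_0=0$, Dynkin's formula for the function $\sum_{j<H}\omega_j$ gives

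$$\mathbb E\int b\,\omega_H\,dt\le\sum_{j=k}^{N-1}\omega_j+\mathbb E\int H\omega_{H-1}\,dt .$$

Choose in turn $\omega_j=j^{-1}$, $\;j^{-3/2}$ and $\mathbf 1_{j=1}$. In each case $H\omega_{H-1}\le2$. Together with $d\le H$ and (11), this yields

$$\mathbb E\int\frac{b+d+\sqrt{NH}}{H}\,dt\le C\ell,\qquad\mathbb E\int\frac{b+d}{H^{3/2}}\,dt\le C,\qquad\mathbb E\int\mathbf 1_{H=1}\,dt\le\frac C{\sqrt N}.\tag{12}$$

The replicas can merge only from $H=1$, and then at rate at most one. The last bound therefore gives $\mathbb P(\zeta\le t_1)\le C/\sqrt N$.

Let $\Omega$ be the event that $\zeta>t_1$ and $\hat r\le r_1$ on $[0,t_1]$. At least $N/2$ neurons agree at time $0$, and each has no update before $t_1$ with probability $e^{-t_1}$. Chebyshev's inequality gives $\mathbb P(\Omega^c)\le C/\sqrt N$.

**Mean activities.** The process $\hat m_1$ has drift $-\hat m_1+N^{-1}\sum_iT(J_i\cdot x)$. Its jumps have size $2/N$ and total rate at most $N$. Apply Lemma 1 to $f(w)=T(w\cdot x(t))$, and then the inequalities of Doob and Gronwall. The same argument applies to $\hat m_2$, so

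$$\mathbb E\sup_{t\le t_1}|\hat m_p-m_p|\le C/\sqrt N\qquad(p=1,2).\tag{13}$$

**Distance.** In the filtration that includes $J$, write

$$\sqrt{H(t)}=\sqrt k+\int_0^tA\,dt'+M_t,$$

with $M$ a martingale and, before time $\zeta$,

$$A=b\big(\sqrt{H+1}-\sqrt H\big)-d\big(\sqrt H-\sqrt{H-1}\big)=\frac{B-H}{2\sqrt H}+O\Big(\frac{b+d}{H^{3/2}}\Big).$$

A jump of $M$ from the level $H$ has square at most $1/H$. By (12) and Doob's inequality, $\mathbb E\sup_{t\le t_1}M_t^2\le C\ell$.

On $\Omega$, equation (10) gives

$$\sqrt N\,(\hat r-r_N)(t)=\sqrt N\int_0^t\big[V(\hat z)-V(m_1,m_2,r_N)\big]dt'+M_t+R_t,\tag{14}$$

where

$$\sup_t|R_t|\le C\int\Big[\frac{b+d}{H^{3/2}}+\Big(\frac NH\Big)^{1/4}\xi_t\Big]dt.\tag{15}$$

By (12) and Cauchy–Schwarz, the right side of (15) has mean at most $C\sqrt\ell$.

Since $V$ is Lipschitz, (13) and Gronwall's inequality bound the contribution of $\Omega$ to (5) by $C\sqrt\ell$. The complement contributes at most $\sqrt N\,\mathbb P(\Omega^c)\le C$. The last assertion follows from $r_N\to r_+$. ∎

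### D. Proof of Theorem 2

Now $\ell\to\infty$. We write $O_P(1)$ for tight quantities and $o_P(1)$ for quantities tending to zero in probability.

**The remainder is tight.** Put $\sigma=\ell/\sqrt N$. By (5) and (9), with probability tending to one, $\hat r(t)\ge ct/2$ on $[\sigma,t_1]$. On this event,

$$\int(N/H)^{1/4}\xi_t\,dt\le N^{1/4}\int_0^\sigma\xi_t\,dt+C\int_\sigma^{t_1}t^{-1/2}\xi_t\,dt .$$

The right side has bounded mean. By (12) and (15), $\sup_t|R_t|=O_P(1)$.

**The martingale.** Fix $t>0$. Since $H(t)/N\to\delta_+(t)>0$, we have $H(t)>k$ with probability tending to one.

In that case, an edge $\{j,j+1\}$ has been crossed upward as often as downward, plus once more if $k\le j<H(t)$. The squared downward jumps of $\sqrt H$ have total mean at most $\mathbb E\int d/H\,dt\le t_1$. The quadratic variation of $M$ is therefore

$$[M]_t=\sum_{j=k}^{H(t)-1}\big(\sqrt{j+1}-\sqrt j\big)^2+O_P(1)=\tfrac14\ell+O_P(1).\tag{16}$$

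We use the martingale central limit theorem in the following form (Ref. [15], Theorem 3.2, applied to fine time partitions). Consider martingales that start at zero, have bounded second moments, and have jumps tending to zero uniformly. If their quadratic variation at a given time tends in probability to a constant $v$, then their value at that time converges in law to $\mathcal N(0,v)$.

This gives $M_{t_1}/\sqrt\ell\Rightarrow Z/2$.

By (16), $[M]_{t_1}-[M]_t=O_P(1)$. Stop the martingale when this increment first exceeds a large constant. Since the jumps are at most one, it follows that $M_t-M_{t_1}=O_P(1)$ for each fixed $t>0$.

**Linearization.** Put $Y=\sqrt{N/\ell}\,(\hat r-r_N)$. By (13) and (14), with probability tending to one,

$$Y_t=\int_0^t\alpha_N(t')Y_{t'}\,dt'+\tilde M_t,\qquad\sup_t\big|\tilde M_t-M_t/\sqrt\ell\big|=o_P(1).$$

Here $\alpha_N$ is the difference quotient of $V(m_1,m_2,\cdot)$ between $\hat r$ and $r_N$, or the derivative if they coincide. It is bounded. For each $t'>0$ it converges in probability to $\partial_rV(m,m,r_+)(t')$, by Appendix B and Theorem 1.

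Solving the linear equation gives

$$Y_t=\tilde M_t+\int_0^t\alpha_N(t')\,e^{\int_{t'}^t\alpha_N}\,\tilde M_{t'}\,dt'.$$

We know that $\sup|\tilde M|=O_P(1)$, and that $\tilde M_{t'}=M_{t_1}/\sqrt\ell+o_P(1)$ for each $t'>0$. Truncation and dominated convergence yield

$$Y_t=\chi(t)\,M_{t_1}/\sqrt\ell+o_P(1).$$

Multiplying by $\hat r+r_N\to2r_+$ proves (6).

In the autonomous case, $\dot r_+$ solves the linearized equation and $\dot r_+(0)=a/2$. So $\chi=2\dot r_+/a$, and $r_+\chi=\dot\delta_+/a$. ∎

### E. Proof of the corollary

The quantity $\Psi$ is the integral, with respect to $dF(\theta)$, of the probability that $\theta$ lies between $h_1$ and $h_2$. The derivative of a standard bivariate Gaussian distribution function with respect to the correlation is its density. Therefore

$$\Psi'(\delta)=\frac1{\pi\sqrt{\delta(1-\delta)}}\int\exp\Big(-\frac{\theta^2}{2g^2(1-\delta)}\Big)\,dF(\theta).$$

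This decreases strictly on $(0,\frac12]$ and diverges at $0$.

At $\delta=\frac12$, the variables $F(h_1)$ and $F(h_2)$ are independent and identically distributed in $[0,1]$, so $\Psi(\frac12)\le\frac12$. Together with $\Psi(0)=0$, strict concavity gives the claims on $\delta_*$ and $\delta_\circ$.

The velocity $\dot\delta_+$ increases until $\delta_+$ reaches $\delta_\circ$, which happens at $t_{\rm opt}$, and decreases afterwards. So the gap increases for $t<t_{\rm opt}-\sigma$ and decreases for $t>t_{\rm opt}$. ∎

### F. Rates that are uniform over all pairs of states

Put $\eta(z)=\sqrt{z\log(e/z)}$, an increasing concave function on $[0,1]$.

**Lemma 2.** *In either ensemble, with probability at least $1-C/N$, we have $\|W\|\le3\sqrt N$, and every $v\in\{0,\pm1\}^N$ with $j\ge1$ nonzero entries satisfies*

$$\big|\,\|Wv\|_1-\sqrt{2/\pi}\,N\sqrt j\,\big|\le5N\sqrt j\,\eta(j/N).$$

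*Proof.* The norm bound fails with exponentially small probability [16].

The mean of $\|Wv\|_1$ is within $j$ of $\sqrt{2/\pi}\,N\sqrt j$. As a function of the independent entries of $W$, it is $\sqrt{2Nj}$-Lipschitz. By Gaussian concentration, a deviation from the mean exceeding $4N\sqrt j\,\eta(j/N)$ has probability at most $2(eN/j)^{-4j}$.

There are $2^j\binom Nj\le(eN/j)^{2j}$ such vectors. Since $(eN/j)^j\ge eN$, the union bound over $v$ and $j$ is $O(1/N)$. ∎

We work on this event from now on. For states $x,y$ at distance $j$, put $v=(x-y)/2$. The mean value theorem gives points $\theta_i$ between $J_i\cdot x$ and $J_i\cdot y$ with

$$\beta_i=\frac g{\sqrt N}\,|(Wv)_i|\,T'(\theta_i),\qquad\|\theta\|_2\le6g\sqrt N,\qquad\|Wv\|_2\le3\sqrt{Nj}.\tag{17}$$

Under the hypotheses of Theorem 3, $T'$ is bounded and $\langle T'\rangle=T'(0)+O(g)$. Cauchy–Schwarz in (17) gives

$$\Big|B-\frac{gT'(0)}{\sqrt N}\|Wv\|_1\Big|\le Cg^2\sqrt{Nj},\qquad\sum_{i\in D}\beta_i\le Cgj .$$

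By (1) and Lemma 2, all pairs at distance $j$ therefore satisfy

$$\Big|\frac b{n\sqrt j}-1\Big|\le C\big(g+\eta(j/N)\big),\qquad(1-Cg)j\le d\le j.\tag{18}$$

**Lemma 3.** *Let $\nu\ge2$, and suppose that $b\ge\nu\sqrt H$ for all pairs with $1\le H\le\nu^2$. Then every distinct pair satisfies*

$$\mathbb P_J(\zeta\le t)\le C/\nu+Ct\nu^3e^{-\nu^2/2}.$$

*Proof.* Put $q=\lfloor\nu^2\rfloor$, $\;\rho_j=\sqrt{j!}/\nu^j$ and $\phi(H)=\sum_{j=H}^{q-1}\rho_j$.

For $1\le H<q$, the drift of $\phi$ is at most $-\nu\sqrt H\rho_H+H\rho_{H-1}=0$. At $H=q$ it is at most $q\rho_{q-1}$, and elsewhere it vanishes. Since $\phi(0)\ge1$,

$$\mathbb P_J(\zeta\le t)\le\mathbb E_J\phi(H(t))\le\phi(1)+tq\rho_{q-1}.$$

The $\rho_j$ are nonincreasing for $j\le q$, so $\phi(1)\le\rho_1+\rho_2+q\rho_3\le C/\nu$. By Stirling's formula, $\rho_{q-1}\le\sqrt{q!/q^q}\le Cq^{1/4}e^{-q/2}$. ∎

### G. Proof of Theorems 3 and 4

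**Comparison chains.** By (18), $b\le Cn\sqrt j$ at every distance $j$. Choose $j_0=\lceil C_1(1+n^2)\rceil$ with $C_1$ so large that $\max(b,2n\sqrt j)\le j/8$ for $j\ge j_0$. Put $K=j_0+\lceil\log N\rceil$.

Then $K/N\le C(g^2+N^{-1}\log N)$. So for $j\le K$, the relative errors in (18) are bounded by an $\varepsilon$ of the form stated in Theorem 3. Choose $g_0$ and $N_0$ such that $\varepsilon\le1/4$ and $K<N$.

We compare $H$ with two birth-and-death chains:

- The upper chain has death rate $(1-\varepsilon)j$. Its birth rate is $(1+\varepsilon)n\sqrt j$ for $j\le K$, and $j/8$ for $j>K$.
- The lower chain lives on $\{0,\dots,K\}$. It has death rate $j$, and birth rate $(1-\varepsilon)n\sqrt j$ for $j<K$.

Run a chain independently of $H$ while the two differ, and couple their jumps maximally while they agree. This coupling preserves their order.

For a chain with rates $b_j,d_j$, the mean passage time from $j$ to $j-1$ is

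$$e_j=\sum_{l\ge j}\frac1{d_l}\prod_{i=j}^{l-1}\frac{b_i}{d_i}.\tag{19}$$

For $b_j=\nu\sqrt j$ and $d_j=j$, this gives $e_1=\Theta(\nu)$. Moreover,

$$\Theta(\nu)=e^{\nu^2/2}\sum_p\frac{\sqrt{\pi_p}}{p+1},$$

where the $\pi_p$ are the Poisson probabilities with mean $\nu^2$. Stirling's formula and Laplace's method give the asymptotics in (7).

**Part (a).** Consider the series $e_1$ for the upper chain, and the series $\Theta(\nu)$ with $\nu\le2n$. In both, consecutive terms have ratio at most $1/4$ from $l=j_0$ on. The terms with $l>K$ thus amount to at most a fraction $4^{-\log N}\le1/N$ of the preceding sum. Hence

$$\frac{\Theta((1-\varepsilon)n)}{1+1/N}\le\mathbb E_J\zeta\le\frac{1+1/N}{1-\varepsilon}\,\Theta(\nu_+),\qquad\nu_+=\frac{1+\varepsilon}{1-\varepsilon}\,n.$$

Enlarging the constant in $\varepsilon$ gives (a).

**Part (b).** Apply Lemma 3 with $\nu=(1-\varepsilon)n$, and enlarge the constant in $\varepsilon$. For $\nu<2$ the claim is trivial.

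**Part (c).** Let $\Lambda$ be the maximum of $\mathbb E_J\zeta$ over all pairs. For the upper chain, (19) gives $e_j\le3/j$ when $j\ge j_0$.

For $j<j_0$, each product in (19) with $l\le j_0$ is at most $\max_p\nu_+^p/\sqrt{p!}\le e^{\nu_+^2/2}$, and the later terms decay geometrically. So $e_j\le Cj_0e^{\nu_+^2/2}$. Summing over $j\le N$,

$$\Lambda\le C\log N+Cj_0^2e^{\nu_+^2/2}.\tag{20}$$

A union bound over $2^N$ states would cost a factor $N$, so we first show that few distinct states remain after a short time.

Let $\mathcal S_t$ be the set of states reached at time $t$ from all starting states. Follow one trajectory $x(t)$, write $H_y$ for the distance from $y$ to $x(t)$, and put

$$\Gamma_t=\sum_{y\in\mathcal S_t}2^{H_y}.$$

Mergers only decrease this sum. Since $b\le Cn\sqrt H$ and $d\ge H/2$, the drift of $\Gamma$ is at most

$$\sum_y2^{H_y}\big(b_y-\tfrac12d_y\big)\le\Gamma\big(Cn^2-\tfrac18\bar H\big),\qquad\bar H=\Gamma^{-1}\sum_y2^{H_y}H_y .$$

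By Jensen's inequality,

$$(2N)^{-\bar H}\le\Gamma^{-1}\sum_yN^{-H_y}\le\Gamma^{-1}(1+1/N)^N\le e/\Gamma .$$

So $\bar H\ge(\log\Gamma-1)/\log(2N)$. By convexity of $\Gamma\log\Gamma$, the function $w(t)=\log\mathbb E_J\Gamma_t$ satisfies

$$\dot w\le Cn^2-\frac{w-1}{8\log(2N)},\qquad w(0)=N\log3 .$$

At time $t_*=8\log^2(2N)$, it follows that

$$\mathbb E_J\log|\mathcal S_{t_*}|\le w(t_*)\le C(1+n^2\log N).$$

By Markov's inequality and the Markov property, each remaining state stays apart from $x$ for a further time $2\Lambda i$ with probability at most $2^{-i}$. A union bound over $\mathcal S_{t_*}$ gives

$$\mathbb E_J\zeta_{\rm all}\le t_*+2\Lambda\big(\mathbb E_J\log_2|\mathcal S_{t_*}|+3\big).$$

Inserting (20) and enlarging the constant in $\varepsilon$ proves (c). ∎

**Theorem 4.** By Lemma 2, there is $c_0>0$ such that $\|Wv\|_1\ge\frac34N\sqrt j$ for all $j\le c_0N$.

By (17), at most $N/144$ indices have $|\theta_i|>72g$. By Cauchy–Schwarz, these contribute at most $\frac14N\sqrt j$ to $\|Wv\|_1$. Hence

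$$B\ge c_1\sqrt{Nj},\qquad c_1=\frac g2\min_{|\theta|\le72g}T'(\theta)>0 .$$

Put $c_2=\min(c_1/2,\sqrt{c_0})$. For $j\le c_2^2N$ we obtain $b\ge B-j\ge c_2\sqrt{Nj}$. Lemma 3, with $\nu=c_2\sqrt N$ and $t=e^{c_2^2N/4}$, completes the proof. ∎
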